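\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\PS}{\mathfrak{P}_{\mathbf p}}
\newcommand{\nK}[1]{\|#1\|_{(K)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Piv}{Piv}
\DeclareMathOperator{\ds}{ds}

\title{The Optimal Bias-Variance Exponent for Multilabel Losses\\ with Missing Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a non-decomposable multilabel loss can be
estimated when each relevant label is observed independently with a known
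probability of at least $p$. Schultheis and Babbar derived the unique unbiased
estimator, whose variance and cost can be exponential in the number of relevant
labels. We show that the problem is governed by the \emph{deletion sensitivity}
of the loss, the largest number of labels in a set whose individual removal
changes its value. Consider bounded losses of deletion sensitivity at most $K$,
and mixtures of them. If $p^K>1/2$, the unbiased estimator is bounded
independently of the number of labels. Otherwise we construct an estimator with
bias $O(\eps)$ and range $O(\eps^{-\kappa})$, for any $\kappa>p^{-K}-2$. The mean
squared error on $n$ samples is then $n^{-\theta+o(1)}$ with
$\theta=\min\{1,p^K/(1-p^K)\}$, and no estimator has a better exponent. No
sparsity of the labels is assumed. For 0-1 valued losses, bounded deletion
sensitivity is also necessary for any guarantee that is free of the number of
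labels. Recall@$k$ and the normalized reductions are mixtures with $K=1$. For
them the estimator has a closed form, which for recall is optimal up to
logarithmic factors.
\end{abstract}

\section{Introduction}

In extreme multilabel classification (XMC), an instance has to be matched with
its relevant labels out of a collection that is far too large for an annotator
to inspect. The recorded labels are therefore only a subset of the relevant
ones. Following \citet{Jain16}, one assumes that a relevant label is recorded
with a known probability, its \emph{propensity}, and corrects the loss
accordingly. For losses that are sums over labels, this can be done one label at
a time \citep{Natarajan17,Qaraei21}. Recall is not such a sum, and neither are
the normalized reductions that are consistent for it \citep{Menon19}.

The main theorem of \citet{SB} gives an unbiased estimate for every multilabel
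loss, as a signed sum over all subsets of the observed labels. They prove that it
is unique, observe that its variance makes it unusable for recall at low
propensities, and ask for losses that trade bias against variance. For one
particular function, the indicator that no label is relevant, the best trade-off
is known from work on lossy population recovery \citep{MS13,PSW17,DOS17,PW19}.
That analysis rests on the fact that the function depends only on the number of
relevant labels.

We determine the best exponent of the trade-off for classes of losses that have
no such symmetry. The relevant parameter is the largest number $K$ of labels in
a set whose individual deletion changes the loss. Insertions are not restricted,
so a loss with small $K$ can depend on every label. We show that such a loss
behaves analytically like a function of a count whose units are observed with
probability $p^K$. This reduces a problem on $2^l$ label sets to a problem in one
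variable.

The contributions of this paper are the following.
\begin{enumerate}
\item A version of the multilabel theorem of \citet{SB} with a tunable bias and
with a bound on the range of the estimate (Theorem~\ref{thm:main}). It applies
to every loss through a norm $\nK{\cdot}$, and its constants depend neither on
the number of possible labels nor on the number of relevant ones. The same holds
for the number of loss evaluations (Proposition~\ref{prop:comp}). The main new
tool is Theorem~\ref{thm:coef}.
\item A matching lower bound against all estimators, which identifies the minimax
exponent as $\min\{1,p^K/(1-p^K)\}$ for every $K$ and $p$
(Theorem~\ref{thm:minimax}).
\item A characterization of the families of 0-1 valued losses that can be
estimated uniformly from missing labels (Theorem~\ref{thm:char}).
\item A closed form for the normalized reductions (Corollary~\ref{cor:norm}), and
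the minimax error of recall@$k$ up to logarithms (Theorem~\ref{thm:recall}).
\end{enumerate}

\section{Notation and Setting}
\label{sec:setting}

We identify label vectors with subsets of $[l]=\{1,\dots,l\}$. A data point
consists of features $X$, true labels $Y^*$ and observed labels $Y$. A
\emph{$w$-thinning} of a set keeps each element independently with probability
$w$. Logarithms are natural, and complex powers use the principal branch.

\begin{definition}[Masking Model]
The observed set is $Y=\{j\in Y^*:M_j=1\}$. The masks
$M_j\sim\mathrm{Bernoulli}(p_j)$ are independent of each other and of $(X,Y^*)$.
The propensities $p_j$ are known, and $p\in(0,1)$ denotes a lower bound on all
of them.
\end{definition}

In this model, \citet{SB} prove that the only function $f$ with
$\E f(Y,X)=\E f^*(Y^*,X)$ for all distributions of $(X,Y^*)$ is
\begin{equation}
\label{eq:unbiased}
\PS(f^*)(y,x)=\sum_{z\subseteq y}f^*(z,x)\prod_{j\in z}\frac1{p_j}
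\prod_{j\in y\setminus z}\Bigl(1-\frac1{p_j}\Bigr).
\end{equation}
The second argument may hold features or a prediction. All our operators act on
the first argument only, so we usually omit the second.

\begin{definition}[Deletion Sensitivity]
For $f:2^{[l]}\to\mathbb R$, the labels that are \emph{pivotal} at $y$ are
$\Piv(y)=\{j\in y:f(y\setminus\{j\})\ne f(y)\}$. The \emph{deletion sensitivity}
of $f$ is $\ds(f)=\max_y|\Piv(y)|$. For an integer $K\ge1$, set
\[
\nK f=\inf\Bigl\{\sum_i\|f_i\|_\infty:\ f=\sum_if_i,\ \ds(f_i)\le K\Bigr\},
\]
where the sums are finite. If $f$ has a second argument, we take the supremum
over it.
\end{definition}

The functions $\ind{y\cap A=\emptyset}$, $A\subseteq[l]$, have deletion
sensitivity at most one and span all functions on $2^{[l]}$. Hence every such
function has finite norm. Moreover $\|f\|_\infty\le\nK f$, with equality if
$\ds(f)\le K$. Appendix~\ref{app:examples} shows that recall, the Jaccard index
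and the reciprocal rank have $\|\cdot\|_{(1)}\le1$, that the $F_1$ score has
$\|\cdot\|_{(1)}\le2$, and that average precision has $\|\cdot\|_{(2)}\le1$.
Throughout, we write
\[
\alpha=p^K,\qquad \theta=\min\Bigl\{1,\frac{\alpha}{1-\alpha}\Bigr\}.
\]

\paragraph{Equalizing the propensities}
If we keep each observed label $j$ with probability $p/p_j$, the result is a
$p$-thinning of $Y^*$. An estimate designed for equal propensities can be applied
to this set and then averaged over the additional randomness. This gives a
deterministic function of $Y$ with the same mean and the same bound on its
absolute value. By multilinearity, this step turns \eqref{eq:unbiased} for
$(p,\dots,p)$ into \eqref{eq:unbiased} for $(p_1,\dots,p_l)$. It therefore
suffices to prove upper bounds for $p_1=\dots=p_l=p$.

\section{Estimation for Multilabel Losses}

In this section we first treat an arbitrary loss, and then specialize the result
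to the normalized reductions.

\subsection{Generic Multilabel Case}

For a loss $f^*$ and a label set $y$, define the polynomial
\[
F_y(w)=\sum_{z\subseteq y}f^*(z)\,w^{|z|}(1-w)^{|y\setminus z|}.
\]
For $w\in[0,1]$, this is the mean of $f^*$ on a $w$-thinning of $y$. The true
loss is $F_y(1)$, and with equal propensities the unbiased estimate is
$F_y(1/p)$. We expand $F_y$ in the variable $q=1-w^K$:
\begin{equation}
\label{eq:G}
G_y(q)=F_y\bigl((1-q)^{1/K}\bigr)=\sum_{m\ge0}a_m(y)\,q^m,\qquad|q|<1.
\end{equation}
Each $a_m(y)$ is a linear combination of values of $f^*$ on subsets of $y$, and
$a_0(y)=f^*(y)$. The next theorem states that these coefficients grow
subexponentially, uniformly in the number of labels.

\begin{theorem}[Coefficient Bound]
\label{thm:coef}
For every $K\ge1$ and $r\in(0,1)$ there is a constant $A_K(r)$ such that for all
$l$, $f^*$ and $y$,
\[
\sum_{m\ge0}|a_m(y)|\,r^m\le A_K(r)\,\nK{f^*}.
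\]
\end{theorem}

The proof is in Appendix~\ref{app:coef}. It uses a randomized search to split the
label sets into cells on which $f^*$ is constant. A cell requires some labels to
be present and forbids some sets of at most $K$ labels. The forbidden sets cause
no growth for $|q|<1$, however many there are. The number of labels that the
search requires has exponential moments of every order.

To build the estimate, we use the Laguerre polynomials
$L_m(t)=\sum_{i=0}^m\binom mi(-t)^i/i!$. They satisfy
\begin{equation}
\label{eq:laguerre}
\begin{gathered}
\int_0^\infty e^{-t}L_m(t)\,dt=\ind{m=0},\qquad |L_m(t)|\le e^{t/2}\quad(t\ge0),\\
\sum_{m=0}^i\binom im\sigma^m(1-\sigma)^{i-m}L_m(t/\sigma)=L_i(t)\quad(0<\sigma<1).
\end{gathered}
\end{equation}
The inequality is due to \citet[eq.~(7.21.3)]{Szego}. The two identities follow
directly from the definition.

\begin{definition}[Damped PS Operator]
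\label{def:op}
Let $\alpha\le1/2$, $\kappa>1/\alpha-2$ and $\eps\in(0,1)$. Set
\[
\rho=\frac{1-\alpha}{\alpha(1+\kappa)}<1,\qquad \tau=2\log(1/\eps),\qquad
b_m=\int_0^\tau e^{-t}L_m\bigl((2+\kappa)t\bigr)\,dt.
\]
For equal propensities, the \emph{damped propensity-scoring operator} is
\[
\PS^\eps(f^*)(y)=\sum_{m\ge0}\rho^m\,b_m\,a_m(y).
\]
For unequal propensities it is extended as in Section~\ref{sec:setting}.
\end{definition}

The operator is linear in $f^*$. In particular, it does not require a
decomposition of $f^*$ into functions of small deletion sensitivity.

\begin{theorem}[Multilabel Loss with Controlled Bias and Range]
\label{thm:main}
Assume the masking model, and let $K\ge1$ and $\alpha=p^K$. The following hold
for every $l$, every loss $f^*$ and every distribution of $(X,Y^*)$.
\begin{enumerate}
\item[(a)] If $\alpha>1/2$, the unbiased estimate satisfies
$|\PS(f^*)|\le C\nK{f^*}$, where $C$ depends only on $K$ and $p$.
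\item[(b)] If $\alpha\le1/2$, $\kappa>1/\alpha-2$ and $\eps\in(0,1)$, then
$f=\PS^\eps(f^*)$ satisfies
\[
\bigl|\E f(Y,X)-\E f^*(Y^*,X)\bigr|\le C\eps\,\nK{f^*},\qquad
|f|\le C\eps^{-\kappa}\,\nK{f^*},
\]
where $C$ depends only on $K$, $p$ and $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take all propensities equal to $p$. In case (a), the unbiased estimate is
$F_y(1/p)=G_y(1-1/\alpha)$. Since $|1-1/\alpha|<1$, Theorem~\ref{thm:coef}
applies.

In case (b), \eqref{eq:laguerre} gives
$|b_m|\le\int_0^\tau e^{\kappa t/2}dt\le(2/\kappa)\eps^{-\kappa}$. Hence
$|f|\le(2/\kappa)A_K(\rho)\eps^{-\kappa}\nK{f^*}$.

For the bias, condition on $X$ and on $Y^*=y$. A $w$-thinning of a $p$-thinning
is a $pw$-thinning, so $\E F_Y(w)=F_y(pw)$ for $w\in[0,1]$. Both sides are
polynomials, so this holds for all complex $w$. It follows that
$\E G_Y(q)=G_y(1-\alpha+\alpha q)$, and comparing coefficients gives
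\[
\E a_m(Y)=\sum_{i\ge m}\binom im\alpha^m(1-\alpha)^{i-m}a_i(y).
\]
Put $\bar\rho=1-\alpha+\alpha\rho<1$ and $\sigma=\alpha\rho/\bar\rho$. By the
choice of $\rho$, we have $\sigma=1/(2+\kappa)$. The sums below converge
absolutely, and \eqref{eq:laguerre} yields
\[
\E f(Y)=\sum_{i\ge0}a_i(y)\bar\rho^{\,i}\sum_{m=0}^i\binom im\sigma^m(1-\sigma)^{i-m}b_m
=\sum_{i\ge0}a_i(y)\bar\rho^{\,i}\int_0^\tau e^{-t}L_i(t)\,dt.
\]
With $\tau=\infty$, the right-hand side would be $a_0(y)=f^*(y)$. Therefore
\begin{equation}
\label{eq:bias}
f^*(y)-\E f(Y)=\sum_{i\ge0}a_i(y)\bar\rho^{\,i}\int_\tau^\infty e^{-t}L_i(t)\,dt.
\end{equation}
Each integral has absolute value at most $2e^{-\tau/2}=2\eps$. The bias is thus
at most $2\eps A_K(\bar\rho)\nK{f^*}$.
\end{proof}

\subsection{Normalized Multilabel Reductions}

Recall@$k$ and the normalized pick-all-labels and one-vs-all reductions can be
written as \citep{SB}
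\[
f^*(y,\hat y)=h(\hat y)+\bar g(y),\qquad
\bar g(y)=\frac1{|y|}\sum_{i\in y}g_i(\hat y),\qquad\bar g(\emptyset)=0.
\]
For recall, $h=0$ and $g_i(\hat y)=\ind{i\in\hat y}$. With $K=1$, the series
\eqref{eq:G} has only two terms for these losses. We can then use the limiting
value $\kappa=1/p-2$ and obtain explicit constants.

\begin{corollary}[Normalized Reductions]
\label{cor:norm}
Suppose that $|g_i|\le1$. Let $b_m=\int_0^\tau e^{-t}L_m(t/p)\,dt$ and
\[
f(y,\hat y)=h(\hat y)+\sum_{i\in y}W_i(y)\,g_i(\hat y),\qquad
W_i(y)=\frac p{p_i}\,\E\Bigl[\frac{b_0-b_{1+N_i}}{1+N_i}\Bigr],
\]
where $N_i$ is a sum of independent $\mathrm{Bernoulli}(p/p_j)$ variables over
$j\in y\setminus\{i\}$.
\begin{enumerate}
\item[(a)] For $\tau=\infty$, $f$ is the unbiased estimate. If $p\ge1/2$, it
satisfies $|f-h|\le2$.
\item[(b)] For $p<1/2$, $\kappa=1/p-2$ and $\tau=2\log(1/\eps)$, the bias of $f$
is at most $3\eps$, and $|f-h|\le(4/\kappa)\eps^{-\kappa}$.
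\end{enumerate}
Given the $b_m$, all weights can be computed with $O(|y|^3)$ arithmetic
operations.
\end{corollary}

\begin{proof}
The term $h$ needs no correction, so let $h=0$. Conditioned on being nonempty, a
thinning of $y$ is exchangeable, and $\bar g$ has mean $\bar g(y)$ on it. Thus
$G_y(q)=\bar g(y)(1-q^{|y|})$. For equal propensities and $\rho=1$, the estimate
$\sum_mb_ma_m(y)$ equals $(b_0-b_{|y|})\bar g(y)$, and equalizing gives the
stated weights.

The calculation leading to \eqref{eq:bias} now involves finite sums, with
$\bar\rho=1$ and $\sigma=p$. It shows that the bias is at most
$\int_\tau^\infty e^{-t}|1-L_{|y|}(t)|\,dt\le e^{-\tau}+2e^{-\tau/2}$. The range
bounds follow from $b_m=(1-1/p)^m$ in (a) and
$|b_m|\le(2/\kappa)\eps^{-\kappa}$ in (b). The law of each $N_i$ is obtained by
repeated convolution in $O(|y|^2)$ operations.
\end{proof}

\subsection{Properties of the Estimator}

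\paragraph{Variance}
Below the threshold $\alpha=1/2$, unbiasedness has an exponential price. Let all
propensities equal $p$, and split the labels into disjoint \emph{bundles} of size
$K$. The \emph{bundle loss} is $1$ if $y$ contains no complete bundle and $0$
otherwise. It has deletion sensitivity $K$, and its unbiased estimate is the
product of $1-\ind{B\subseteq Y}/\alpha$ over the bundles $B$. If $Y^*$ contains
$m\ge1$ complete bundles, the variance of this estimate is
$((1-\alpha)/\alpha)^m$.

Recall behaves in the same way. Let $Y^*$ be a fixed set of $s$ labels, of which
one is predicted. The unbiased estimate is a multilinear polynomial in the masks
with leading coefficient $\pm1/(sp^s)$, so its variance is at least
$s^{-2}((1-p)/p)^s$. This is consistent with the breakdown below $p\approx0.4$
in the simulations of \citet{SB}. The bounds of Theorem~\ref{thm:main} and
Corollary~\ref{cor:norm} involve neither $m$ nor $s$.

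\paragraph{Generalization}
Since the estimates are bounded, they can be used for empirical risk
minimization.

\begin{corollary}[Generalization Bound]
Let $\mathcal H$ be a finite class of predictors, $\nK{f^*}\le1$, and
$\Delta=\log(2|\mathcal H|/\delta)/n<1$. Let $f$ be the estimate of
Theorem~\ref{thm:main}, with $\kappa=0$ in case (a) and
$\eps=\Delta^{1/(2+2\kappa)}$ in case (b). With probability at least $1-\delta$,
a minimizer of the empirical risk of $f$ on $n$ observed points has true risk at
most
\[
\min_{h\in\mathcal H}\E f^*(Y^*,h(X))+5C\,\Delta^{1/(2+2\kappa)}.
\]
\end{corollary}

\begin{proof}
Use the same value of $\eps$ in both cases. By Hoeffding's inequality and a union
bound, all empirical risks are within $C\eps+C\eps^{-\kappa}\sqrt{2\Delta}$ of
the true risks. The excess risk is at most twice this amount.
\end{proof}

\paragraph{Computation}
Formula \eqref{eq:unbiased} evaluates the loss $2^{|y|}$ times. For a loss that
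is available only as a black box, this dependence on $|y|$ can also be removed.

\begin{proposition}[Number of Loss Evaluations]
\label{prop:comp}
Let $\nK{f^*}\le1$ and $\eps\in(0,1/2]$, and let $f$ be the estimate in either
case of Theorem~\ref{thm:main}. A randomized algorithm that evaluates $f^*$ on
$\eps^{-O(1)}$ subsets of $y$ returns a value $\hat f$ with
$\E|\hat f-f(y)|\le\eps$ that obeys the same range bound as $f$. The implied
constant depends only on $K$, $p$ and $\kappa$.
\end{proposition}

The algorithm samples $G_y$ at real points and interpolates. See
Appendix~\ref{app:comp}.

\section{Lower Bounds}

The uniqueness theorem of \citet{SB} excludes better unbiased estimators. The
results of this section apply to all estimators. Let every propensity equal $p$,
and define the minimax error of $f^*:2^{[l]}\to\mathbb R$ as
\[
\mathcal E_n(f^*)=\inf_{\hat R}\ \sup_{\text{law of }Y^*}\
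\E\Bigl[\bigl(\hat R-\E f^*(Y^*)\bigr)^2\Bigr],
\]
where $\hat R$ is any function of $n$ independent copies of $Y$.

\begin{theorem}[Minimax Exponent]
\label{thm:minimax}
For every $K\ge1$ and $p\in(0,1)$, as $n\to\infty$,
\[
\sup_l\ \sup_{\nK{f^*}\le1}\mathcal E_n(f^*)=n^{-\theta+o(1)},\qquad
\theta=\min\Bigl\{1,\frac{p^K}{1-p^K}\Bigr\}.
\]
If $p^K>1/2$, the left-hand side is $\Theta(1/n)$. If $p^K<1/2$, the bundle loss
on sufficiently many labels has $\mathcal E_n\ge c\,n^{-\theta}/\log^2n$ for all
large $n$, with $c=c(K,p)>0$.
\end{theorem}

\begin{proof}
For the upper bound, take the sample mean of the estimate in
Theorem~\ref{thm:main}. In case (a) its error is at most $C^2/n$. In case (b),
the choice $\eps=n^{-1/(2+2\kappa)}$ gives an error of at most
$2C^2n^{-1/(1+\kappa)}$, and $1/(1+\kappa)\to\theta$ as
$\kappa\downarrow1/\alpha-2$. A lower bound of order $1/n$ holds already for
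$f^*(y)=\ind{1\in y}$ with clean labels, where the task is to estimate a
Bernoulli mean. The bound for the bundle loss is proved in
Appendix~\ref{app:lower}.
\end{proof}

In particular, for $\alpha<1/2$ no estimate can satisfy
Theorem~\ref{thm:main}(b) with $0\le\kappa<1/\alpha-2$. For $K=1$, recall itself
attains the worst exponent.

\begin{theorem}[Recall]
\label{thm:recall}
Let $p<1/2$ and $\theta=p/(1-p)$, and let $f^*$ be the recall of a fixed set of
$k\ge1$ predicted labels. There is $c=c(p)>0$ such that for all large $n$ and all
$l\ge k+\lceil\log^2n\rceil$,
\[
\frac{c\,n^{-\theta}}{\log^4n}\le\mathcal E_n(f^*)\le
\Bigl(3+\frac{4p}{1-2p}\Bigr)^2n^{-\theta}.
\]
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:norm}(b) with $\eps=n^{-\theta/2}$. For the
lower bound, see Appendix~\ref{app:lower}.
\end{proof}

Finally, for 0-1 valued losses the assumption on the deletion sensitivity cannot
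be weakened.

\begin{theorem}[Characterization]
\label{thm:char}
Let $p\in(0,1)$, and let $\mathcal F$ be a family of $\{0,1\}$-valued losses on
label spaces of arbitrary sizes. The following are equivalent:
\begin{enumerate}
\item[(i)] $\sup_{f^*\in\mathcal F}\mathcal E_n(f^*)\to0$;
\item[(ii)] $\sup_{f^*\in\mathcal F}\ds(f^*)<\infty$;
\item[(iii)] $\sup_{f^*\in\mathcal F}\mathcal E_n(f^*)=O(n^{-c})$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:minimax} shows that (ii) implies (iii), and (iii) clearly
implies (i). Lemma~\ref{lem:necessary} in Appendix~\ref{app:lower} shows that (i)
implies (ii).
\end{proof}

\section{Related Work}

\paragraph{Unbiased Estimates for Noisy Labels}
\citet{Natarajan17} correct binary losses for class-conditional noise, and
\citet{vRW17} do so for general invertible corruptions. \citet{SB} derive
\eqref{eq:unbiased}, its uniqueness, and upper bounds whose bias does not vanish
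with the sample size. \citet{Qaraei21} give convex surrogates for decomposable
losses, and \citet{Schultheis22} examine the assumptions behind propensity
models.

\paragraph{Population Recovery}
Lossy population recovery \citep{DRWY12} reduces to estimating the probability
that a set is empty from a thinned copy. \citet{MS13} obtained a polynomial rate
using complex analysis, and \citet{DOS17} and \citet{PSW17} sharpened it. The
minimax error is $n^{-\min\{1,p/(1-p)\}}$ up to logarithms \citep{PSW17,PW19}.
This is the closest earlier result, and it is the case
$f^*(y)=\ind{y=\emptyset}$ of our problem.

By linearity, that upper bound extends to combinations of the functions
$\ind{y\cap A=\emptyset}$ with bounded total weight. The order of the error in
Corollary~\ref{cor:norm} could also be derived in this way. Theorem~\ref{thm:main}
could not: already for $K=1$ the total weight can grow linearly with $l$, and for
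$K=2$ it can grow exponentially. The scalar steps of our argument follow this
literature. Damping an unbiased series is an idea used by \citet{OSW16} and
\citet{PSW17}, and Lemma~\ref{lem:counts} adapts the generating-function lower
bounds of \citet{PSW17} and \citet{PW19}.

\paragraph{Sensitivity of Boolean Functions}
The usual sensitivity counts both insertions and deletions. In terms of it,
\citet{KK04} bound the number of disjoint small sensitive blocks, \citet{CG26}
bound the number of minimal sensitive blocks, and \citet{GSTW16} prove a
switching lemma. Lemma~\ref{lem:near} is a counting statement of this kind under
a one-sided assumption. The difference matters here, since $\ind{y=\emptyset}$
has usual sensitivity $l$ and deletion sensitivity one. One-sided block
sensitivity is studied by \citet{KLMY21}.

\paragraph{Randomized Incremental Algorithms}
Starting from a random sample and adding violated constraints is the scheme of
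\citet{Clarkson95}. Our count of the runs of the search is a backwards analysis
in the sense of \citet{Seidel93}. It uses the correspondence between violators
and pivotal elements that underlies the sampling lemma of \citet{GW01}.

\section{Summary and Discussion}

For losses of deletion sensitivity $K$, missing labels act like a thinning with
effective propensity $p^K$. Table~\ref{tab:overview} shows the two regimes. Above
$p^K=1/2$ the unbiased estimate already attains the optimal rate. Below it, a
small bias replaces an exponential dependence on the number of relevant labels by
a polynomial dependence on the accuracy.

\begin{table}[ht]
\centering
\caption{Worst-case mean squared error over all $l$ and all losses with $\nK{f^*}\le1$.}
\label{tab:overview}
\begin{tabular}{l|ccc}
\toprule
Regime & Unbiased estimate & Theorem~\ref{thm:main} & Lower bound\\
\midrule
$p^K>1/2$ & $O(1/n)$ & $O(1/n)$ & $\Omega(1/n)$\\
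$p^K<1/2$ & unbounded & $n^{-\theta+o(1)}$ & $\Omega(n^{-\theta}/\log^2n)$\\
\bottomrule
\end{tabular}
\end{table}

The results have limits. Our proof gives very large constants $A_K(r)$, so the
general theorem identifies the exponent rather than a practical sample size. We
obtain small constants only for the normalized reductions. The exponent is a
worst case over the class, and an individual loss can be easier.
Theorem~\ref{thm:char} does not cover real-valued losses. Finally, like
\eqref{eq:unbiased}, the damped estimate requires known propensities and need not
preserve convexity in the prediction.

\begin{thebibliography}{99}

\bibitem[Broder(1997)]{Broder97}
A.~Z. Broder. On the resemblance and containment of documents.
In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[Chakraborty and G\'al(2026)]{CG26}
S.~Chakraborty and A.~G\'al. Nearly tight bounds on the block number of Boolean
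functions in terms of sensitivity. In \emph{MFCS}, 2026.

\bibitem[Clarkson(1995)]{Clarkson95}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the
dimension is small. \emph{Journal of the ACM}, 42(2), 1995.

\bibitem[De et~al.(2017)]{DOS17}
A.~De, R.~O'Donnell, and R.~Servedio. Sharp bounds for population recovery.
arXiv:1703.01474, 2017.

\bibitem[Dvir et~al.(2012)]{DRWY12}
Z.~Dvir, A.~Rao, A.~Wigderson, and A.~Yehudayoff. Restriction access.
In \emph{ITCS}, 2012.

\bibitem[G\"artner and Welzl(2001)]{GW01}
B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in
geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem[Gopalan et~al.(2016)]{GSTW16}
P.~Gopalan, R.~Servedio, A.~Tal, and A.~Wigderson. Degree and sensitivity: tails
of two distributions. arXiv:1604.07432, 2016.

\bibitem[Jain et~al.(2016)]{Jain16}
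H.~Jain, Y.~Prabhu, and M.~Varma. Extreme multi-label loss functions for
recommendation, tagging, ranking and other missing label applications.
In \emph{KDD}, 2016.

\bibitem[Kenyon and Kutin(2004)]{KK04}
C.~Kenyon and S.~Kutin. Sensitivity, block sensitivity, and $\ell$-block
sensitivity of Boolean functions. \emph{Information and Computation}, 189, 2004.

\bibitem[Knop et~al.(2021)]{KLMY21}
A.~Knop, S.~Lovett, S.~McGuire, and W.~Yuan. Log-rank and lifting for
AND-functions. In \emph{STOC}, 2021.

\bibitem[Menon et~al.(2019)]{Menon19}
A.~K. Menon, A.~S. Rawat, S.~Reddi, and S.~Kumar. Multilabel reductions: what is
my loss optimising? In \emph{NeurIPS}, 2019.

\bibitem[Moitra and Saks(2013)]{MS13}
A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery.
In \emph{FOCS}, 2013.

\bibitem[Natarajan et~al.(2017)]{Natarajan17}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Cost-sensitive learning
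with noisy labels. \emph{JMLR}, 18, 2017.

\bibitem[Orlitsky et~al.(2016)]{OSW16}
A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of unseen
species. \emph{PNAS}, 113(47), 2016.

\bibitem[Polyanskiy et~al.(2017)]{PSW17}
Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery.
In \emph{COLT}, 2017. arXiv:1702.05574.

\bibitem[Polyanskiy and Wu(2019)]{PW19}
Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation,
with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[Qaraei et~al.(2021)]{Qaraei21}
M.~Qaraei, E.~Schultheis, P.~Gupta, and R.~Babbar. Convex surrogates for unbiased
loss functions in extreme classification with missing labels.
In \emph{The Web Conference}, 2021.

\bibitem[Schultheis and Babbar(2021)]{SB}
E.~Schultheis and R.~Babbar. Unbiased loss functions for multilabel
classification with missing labels. arXiv:2109.11282, 2021. Journal version in
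\emph{TMLR}, 2025.

\bibitem[Schultheis et~al.(2022)]{Schultheis22}
E.~Schultheis, M.~Wydmuch, R.~Babbar, and K.~Dembczy\'nski. On missing labels,
long-tails and propensities in extreme multi-label classification.
In \emph{KDD}, 2022.

\bibitem[Seidel(1993)]{Seidel93}
R.~Seidel. Backwards analysis of randomized geometric algorithms.
In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.

\bibitem[Szeg\H{o}(1975)]{Szego}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.

\bibitem[van Rooyen and Williamson(2017)]{vRW17}
B.~van Rooyen and R.~C. Williamson. A theory of learning with corrupted labels.
\emph{JMLR}, 18, 2017.

\end{thebibliography}

\appendix

\section{Examples of Loss Functions}
\label{app:examples}

Fix an ordering of the labels. A function that depends only on the first element
of $y$, with any value at $y=\emptyset$, has deletion sensitivity at most one.
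This covers the reciprocal rank. Further examples arise by averaging over a
uniformly random ordering, as in min-wise hashing \citep{Broder97}. Below, $i(y)$
is the first element of $y$, the prediction $\hat y$ is nonempty, and all terms
involving $i(y)$ vanish at $y=\emptyset$.

\paragraph{Normalized Reductions}
We have $\bar g(y)=\E g_{i(y)}$. Hence $\|f^*\|_{(1)}\le\sup|h|+\sup|g_i|$.

\paragraph{Jaccard Index and $F_1$ Score}
The Jaccard index $|y\cap\hat y|/|y\cup\hat y|$ is the probability that
$i(y)=i(\hat y)$, so its norm for $K=1$ is at most one. For $F_1$, add $|\hat y|$
dummy labels that are always present. Then $2|y\cap\hat y|/(|y|+|\hat y|)$ is
twice the probability that the first present label lies in $\hat y$.

\paragraph{Average Precision}
Given a predicted ranking, choose for each label $i$ a uniformly random label
$j(i)$ among those ranked at least as high as $i$. Average precision is the mean
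of $\ind{j(i(y))\in y}$. Only $i(y)$ and $j(i(y))$ can be pivotal for this
indicator, so the norm for $K=2$ is at most one.

\section{Theorems and Proofs}

\subsection{Coefficient Bound}
\label{app:coef}

We prove Theorem~\ref{thm:coef} using three lemmas. A set \emph{avoids} a family
$\mathcal T$ if it has no member of $\mathcal T$ as a subset.

\begin{lemma}[Forbidden Sets]
\label{lem:pos}
Let $\mathcal T$ be a family of sets of size at most $K$, and let
\[
H_{y,\mathcal T}(w)=\sum_{z\subseteq y\text{ avoiding }\mathcal T}
w^{|z|}(1-w)^{|y\setminus z|}.
\]
Then $q\mapsto H_{y,\mathcal T}((1-q)^{1/K})$ has nonnegative Taylor coefficients
at $0$. In particular, for $|q|\le r<1$,
\[
\bigl|H_{y,\mathcal T}((1-q)^{1/K})\bigr|\le H_{y,\mathcal T}((1-r)^{1/K}).
\]
\end{lemma}

\begin{proof}
We use induction on $|y|$. The constant coefficient is $0$ or $1$, and for
$y=\emptyset$ there is no other. Let $w\in(0,1)$. Differentiating one coordinate
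at a time (Russo's formula) shows that $-H'_{y,\mathcal T}(w)$ is the sum, over
$j\in y$, of the probability that a $w$-thinning $z$ of $y\setminus\{j\}$ avoids
$\mathcal T$ while $z\cup\{j\}$ does not.

Order $\mathcal T$, and split this event according to the first member $T$
contained in $z\cup\{j\}$. Necessarily $j\in T\subseteq y$. The part belonging to
$T$ consists of the sets $z=(T\setminus\{j\})\cup z'$ where
$z'\subseteq y\setminus T$ avoids
\[
\mathcal T_{j,T}=\{T'\setminus T:\ T'\in\mathcal T,\text{ and }j\notin T'
\text{ or }T'\text{ precedes }T\}.
\]
Its probability is $w^{|T|-1}H_{y\setminus T,\mathcal T_{j,T}}(w)$. For
$w=(1-q)^{1/K}$ we have $dw/dq=-w^{1-K}/K$, and so
\[
\frac d{dq}H_{y,\mathcal T}(w)=\frac1K\sum_{T\in\mathcal T,\,T\subseteq y}\ \sum_{j\in T}
(1-q)^{-(K-|T|)/K}\,H_{y\setminus T,\mathcal T_{j,T}}(w).
\]
In each summand, the first factor has nonnegative coefficients because
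$|T|\le K$. The second has nonnegative coefficients by induction.
\end{proof}

For the next two lemmas, fix a function $f$ with $\ds(f)\le K$.

\begin{lemma}[Pivotal Labels near a Set]
\label{lem:near}
For every set $u$ and integer $d\ge1$, at most $d(3K)^d$ labels are pivotal at
some $z\subseteq u$ with $|u\setminus z|<d$.
\end{lemma}

\begin{proof}
Call $S\subseteq u$ \emph{critical at $u$} if
$f((u\setminus S)\cup\{j\})\ne f(u\setminus S)$ for all $j\in S$. The empty set
is critical. We first show that for every $u$,
\begin{equation}
\label{eq:kraft}
\sum_{S\ne\emptyset\text{ critical at }u}(3K)^{-|S|}\le\frac12.
\end{equation}

Give each $j\in u$ an independent exponential time $E_j$ of rate one, and define
$\delta$ by $e^{-K\delta}=2/3$. Delete from $u$ all labels with $E_j\le\delta$.
Then go through the deleted labels in decreasing order of time. Put a label back
if doing so leaves the value of $f$ on the current set unchanged. Otherwise
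\emph{mark} it and leave it out.

Fix a critical set $S$, and let $z_t=\{i\in u\setminus S:E_i>t\}$. Consider the
event that $E_j\le\delta$ for all $j\in S$ and
\begin{equation}
\label{eq:survive}
f(z_t)=f(z_0)\quad(t\le\delta),\qquad
f(z_t\cup\{j\})=f(z_0\cup\{j\})\quad(j\in S,\ t\le E_j).
\end{equation}
On this event the procedure starts from $z_\delta$. By induction, the current set
is $z_t$ when the label with time $t$ is examined. That label is put back if it
is outside $S$, and it is marked if it is in $S$. So the set of marked labels is
exactly $S$, and the events for different $S$ are disjoint.

To bound the probability of the event, condition on the times $E_j\le\delta$ for
$j\in S$. The set $z_t$ loses each of its elements at rate one. Suppose that
\eqref{eq:survive} has held up to time $t$. A deletion can then break it only if
the deleted label is pivotal at $z_t$, or at $z_t\cup\{j\}$ for some $j\in S$
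with $E_j>t$. Such a $j$ is itself pivotal at $z_t\cup\{j\}$ and does not belong
to $z_t$. The failure rate is therefore at most
$K+(K-1)\,|\{j\in S:E_j>t\}|$. Hence \eqref{eq:survive} holds with conditional
probability at least $\exp(-K\delta-(K-1)\sum_{j\in S}E_j)$. Integrating over the
$E_j$, the event has probability at least
\[
e^{-K\delta}\Bigl(\int_0^\delta e^{-Kt}\,dt\Bigr)^{|S|}=\frac23\,(3K)^{-|S|}.
\]
Summing over all critical $S$ and removing the term $S=\emptyset$ gives
\eqref{eq:kraft}.

A \emph{chain} is a sequence $(S_1,\dots,S_m)$, $m\ge1$, of nonempty sets such
that $S_i$ is critical at $u_{i-1}=u\setminus(S_1\cup\dots\cup S_{i-1})$. By
\eqref{eq:kraft}, the sum of $(3K)^{-\sum_i|S_i|}$ over all chains is at most
$\sum_{m\ge1}2^{-m}=1$. So there are at most $(3K)^d$ chains of total size at
most $d$, and together they contain at most $d(3K)^d$ labels.

Now let $j$ be pivotal at $z\subseteq u$ with $|u\setminus z|<d$, and put
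$D=(u\setminus z)\cup\{j\}$. We build a chain inside $D$ that contains $j$. As
long as $j$ has not been removed, we have $z\subseteq u_{i-1}$. Since
$f(z)\ne f(z\setminus\{j\})$, one of these two values differs from $f(u_{i-1})$.
So there is an inclusion-minimal $S_i\subseteq D\cap u_{i-1}$ with
$f(u_{i-1}\setminus S_i)\ne f(u_{i-1})$. This set is nonempty, and it is critical
by minimality. The label $j$ is eventually removed, and the total size of the
chain is at most $|D|\le d$.
\end{proof}

\paragraph{The search}
A \emph{violator} of a set $B$ is an inclusion-minimal
$T\subseteq[l]\setminus B$ with $f(B\cup T)\ne f(B)$. Two facts follow from the
definition.
\begin{itemize}
\item[(V1)] A violator $T$ of $B$ is a nonempty subset of $\Piv(B\cup T)$. In
particular $|T|\le K$.
\item[(V2)] If $z\supseteq B$ contains no violator of $B$, then $f(z)=f(B)$.
\end{itemize}
Take a sequence of independent, uniformly random orderings of $2^{[l]}$. Given
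sets $Z\subseteq u$, start from $B_0=Z$. In step $t=0,1,\dots$, let $T_t$ be the
first violator of $B_t$ in the $t$-th ordering that is contained in $u$, and set
$B_{t+1}=B_t\cup T_t$. Stop when $u$ contains no violator of the current set, and
call that set $B$. By (V2), $f(B)=f(u)$. We call $(Z,T_0,\dots,T_{R-1})$ the
\emph{run} of the search.

\begin{lemma}[Length of the Search]
\label{lem:search}
For all $\beta\in(0,1)$ and $\lambda\ge1$ there is a constant $C(K,\beta,\lambda)$
with the following property. For every $u$, if $Z$ is a $\beta$-thinning of $u$
that is independent of the orderings, then
\[
\E\lambda^{|B\setminus Z|}\le C(K,\beta,\lambda).
\]
\end{lemma}

\begin{proof}
Write $N=|B\setminus Z|$ and $x=1/(3K)$. Let $v_t$ be the number of violators of
$B_t$ that are contained in $u$.

\emph{Steps with many choices.} Given $Z$, a possible run has probability
$\prod_{t<R}1/v_t$. Let $P(z)=\beta^{|z|}(1-\beta)^{|u\setminus z|}$, and note
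that $P(Z)\beta^N\le P(B)$. Hence
\[
\E\Bigl[(\beta x)^N\prod_{t<R}v_t\Bigr]=\sum_{\text{runs}}P(Z)(\beta x)^N
\le\sum_{B\subseteq u}P(B)\sum_{\text{runs ending in }B}x^N.
\]
By (V1), a run can be read backwards from $B$ by repeatedly removing a nonempty
subset of the at most $K$ pivotal labels. The inner sum is therefore at most
$\sum_{R\ge0}((1+x)^K-1)^R$. Since $(1+x)^K-1\le e^{1/3}-1<1/2$, we obtain
\begin{equation}
\label{eq:runs}
\E\Bigl[(\beta x)^N\prod_{t<R}v_t\Bigr]\le2.
\end{equation}

\emph{Steps with few choices.} Put $\gamma=\lceil(\lambda/(\beta x))^{2K}\rceil$,
$d=2K\gamma$ and $J=d(3K)^d$. Call a step $t<R$ \emph{small} if $v_t<\gamma$, and
\emph{large} otherwise. Suppose that steps $t$ and $t+1$ are both small. Let $M$
be the union of all violators of $B_t$ and of $B_{t+1}$ that are contained in
$u$. Then $|M|<d$, $T_t\subseteq M$ and $M\cap B_t=\emptyset$. Put
$z=(u\setminus M)\cup T_t$, so that $z\supseteq B_{t+1}$ and $z\cap M=T_t$. Fix
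any $j\in T_t$.

A violator of $B_{t+1}$ inside $z$ would be a subset of $T_t\subseteq B_{t+1}$,
which is impossible. A violator of $B_t$ inside $z\setminus\{j\}$ would be a
proper subset of $T_t$, which contradicts the minimality of $T_t$. By (V2),
\[
f(z)=f(B_{t+1})\ne f(B_t)=f(z\setminus\{j\}).
\]
Thus $j$ is pivotal at $z$, and $|u\setminus z|<d$. The sets $T_t$ are disjoint,
so by Lemma~\ref{lem:near} a run has at most $J$ pairs of consecutive small
steps.

\emph{Conclusion.} Let $R'$ be the number of large steps. A small step is
followed by a large step, is followed by a small step, or is the last one. Hence
$R\le2R'+J+1$. Since $N\le KR$,
\[
\prod_{t<R}v_t\ge\gamma^{R'}\ge\gamma^{N/(2K)}\gamma^{-(J+1)/2}
\ge\Bigl(\frac{\lambda}{\beta x}\Bigr)^N\gamma^{-(J+1)/2}.
\]
Together with \eqref{eq:runs}, this gives $\E\lambda^N\le2\gamma^{(J+1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
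By linearity, it suffices to treat a loss $f^*=f$ with $\ds(f)\le K$ and
$|f|\le1$. By Cauchy's estimate on a slightly larger circle, it suffices to show
for every $r<1$ that $|G_y(q)|$ is bounded on $|q|\le r$ by a constant depending
only on $K$ and $r$.

The set $\Omega=\{(1-q)^{1/K}:|q|<1\}$ is open, and the points $w=(1-q)^{1/K}$
with $|q|\le r$ form a compact subset of it. We can therefore choose
$\eta,r'\in(0,1)$, depending only on $K$ and $r$, such that for each of these
points
\[
w'=\frac{w-\eta}{1-\eta}\quad\text{has the form}\quad(1-q')^{1/K}
\quad\text{with }|q'|\le r'.
\]
In particular $|w'|\le2$. Let $Z$ be an $\eta$-thinning of $y$. Then
\begin{equation}
\label{eq:split}
F_y(w)=\E\sum_{u:\,Z\subseteq u\subseteq y}f(u)\,(w')^{|u\setminus Z|}(1-w')^{|y\setminus u|}.
\end{equation}
Indeed, for $w'\in[0,1]$, the union of $Z$ and a $w'$-thinning of $y\setminus Z$
is a thinning of $y$ with parameter $\eta+(1-\eta)w'=w$. Both sides are
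polynomials in $w'$, so the identity extends to complex values.

Fix $Z$ and the orderings, and partition the sets $u$ in \eqref{eq:split} into
cells according to the run that they produce. Consider a nonempty cell, with run
$(Z,T_0,\dots,T_{R-1})$ and final set $B$. A set $u\subseteq y$ lies in this cell
exactly if
\begin{itemize}
\item it contains $B$,
\item for each $t<R$, it contains no violator of $B_t$ that precedes $T_t$ in the
$t$-th ordering, and
\item it contains no violator of $B$.
\end{itemize}
Let $\mathcal T$ consist of the sets $T\setminus B$, where $T$ ranges over the
violators excluded here. By (V1), these sets have size at most $K$. The cell
consists of the sets $B\cup z$ where $z\subseteq y\setminus B$ avoids
$\mathcal T$, and $f$ equals $f(B)$ on it. Its contribution to the sum in
\eqref{eq:split} is therefore
\[
f(B)\,(w')^{|B\setminus Z|}\,H_{y\setminus B,\mathcal T}(w').
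\]
Put $s=(1-r')^{1/K}\in(0,1)$ and $\lambda=2/s$. By Lemma~\ref{lem:pos}, the
absolute value of this contribution is at most
\[
\lambda^{|B\setminus Z|}\cdot s^{|B\setminus Z|}H_{y\setminus B,\mathcal T}(s).
\]
Let $U$ be the union of $Z$ and an $s$-thinning of $y\setminus Z$. The factor
$s^{|B\setminus Z|}H_{y\setminus B,\mathcal T}(s)$ is the conditional probability
that $U$ lies in the cell. Summing over the cells, and averaging over $Z$ and the
orderings, gives
\[
|F_y(w)|\le\E\lambda^{|B\setminus Z|},
\]
where the search is now run on $Z\subseteq U$. Given $U=u$, the set $Z$ is a
$\beta$-thinning of $u$ with $\beta=\eta/(\eta+(1-\eta)s)$.
Lemma~\ref{lem:search} bounds the right-hand side by $C(K,\beta,\lambda)$, which
depends only on $K$ and $r$.
\end{proof}

\subsection{Number of Loss Evaluations}
\label{app:comp}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Let $\bar G(q)=\sum_m\bar a_mq^m$ be the average of \eqref{eq:G} over the
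equalizing step applied to $y$. It obeys the bound of Theorem~\ref{thm:coef}. We
have $f(y)=\sum_mc_m\bar a_m$ with known coefficients
$|c_m|=O(\eps^{-\kappa}\rho^m)$. In case (a), this holds with
$c_m=(1-1/\alpha)^m$, $\kappa=0$ and $\rho=1/\alpha-1$. By
Theorem~\ref{thm:coef} with $r=\sqrt\rho$, there is $M=O(\log(1/\eps))$ such that
the terms with $m>M$ contribute at most $\eps/2$.

For real $q\in[0,1)$, the value $\bar G(q)$ is the mean of $f^*$ on a random
subset of $y$ that keeps label $j$ with probability $(1-q)^{1/K}p/p_j$. Since
$|f^*|\le1$, averaging $\lceil\xi^{-2}\rceil$ evaluations estimates it with mean
absolute error at most $\xi$. Do this at the nodes $q_i=i/(8N)$, $0\le i\le N$,
and let $\sum_m\hat a_mq^m$ be the polynomial of degree at most $N$ that
interpolates the estimates.

Let $|q|\le1/8$. Then $|q-q_i|\le1/4$, whereas $q$ and the nodes are at distance
at least $3/8$ from the circle of radius $1/2$. By Hermite's remainder formula on
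that circle, the interpolant of the exact values differs from $\bar G(q)$ by at
most $A_K(1/2)(2/3)^N$. The absolute values of the Lagrange basis polynomials at
$q$ sum to at most $\sum_i(2N)^N/(i!\,(N-i)!)\le(4e)^N$. Cauchy's estimate gives
\[
\E|\hat a_m-\bar a_m|\le8^m\bigl(A_K(1/2)(2/3)^N+(4e)^N\xi\bigr).
\]
Choosing first $N=O(\log(1/\eps))$ and then $\xi=\eps^{O(1)}$ makes
$\sum_{m\le M}|c_m|\,\E|\hat a_m-\bar a_m|\le\eps/2$. The algorithm returns
$\sum_{m\le M}c_m\hat a_m$, clipped to the range bound of
Theorem~\ref{thm:main}. Clipping does not increase the error.
\end{proof}

\subsection{Lower Bounds}
\label{app:lower}

We use Le Cam's two-point bound in the following form. Suppose that two laws of
$Y^*$ have risks that differ by $\Delta$, and that the laws of their $n$
observations are within total variation distance $1/2$. Then
$\mathcal E_n\ge\Delta^2/16$. We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$,
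and that $1+\chi^2$ is multiplicative over independent samples.

\begin{lemma}[Many Pivotal Labels]
\label{lem:necessary}
If $f^*$ is $\{0,1\}$-valued and $1\le n\le\frac{1-p}{2p}\ds(f^*)$, then
$\mathcal E_n(f^*)\ge1/16$.
\end{lemma}

\begin{proof}
Let $y$ have $K=\ds(f^*)$ pivotal labels. Compare $Y^*=y$ with
$Y^*=y\setminus\{j\}$ for a uniformly random $j\in\Piv(y)$. The risks differ by
one. The likelihood ratio of one observation is
$\sum_{j\in\Piv(y)}\ind{j\notin Y}/(K(1-p))$, so $\chi^2=p/(K(1-p))\le1/(2n)$.
For $n$ observations, $\chi^2\le e^{1/2}-1<1$.
\end{proof}

\begin{lemma}[Indistinguishable Counts]
\label{lem:counts}
Let $0<\alpha<1/2$, $\theta=\alpha/(1-\alpha)$ and $N=\lceil\log^2n\rceil$. There
is $c=c(\alpha)>0$ such that for all large $n$ there are laws $P_+,P_-$ of a count
$m\in\{0,\dots,N\}$ with
\[
P_+(0)-P_-(0)\ge\frac{c\,n^{-\theta/2}}{\log n},\qquad
\E_+\frac1{1+m}-\E_-\frac1{1+m}\ge\frac{c\,n^{-\theta/2}}{\log^2n},
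\]
and such that the laws of $n$ independent samples from the two mixtures of
$\mathrm{Bin}(m,\alpha)$ are within total variation distance $1/4$.
\end{lemma}

\begin{proof}
Put $\tau=\frac\theta2\log n$, which is at least $2$ for large $n$. Let
$r=1-1/\tau$ and
\[
\Phi(\zeta)=\exp\Bigl(-\tau\,\frac{1+r\zeta}{1-r\zeta}\Bigr),\qquad
\Phi(\zeta)-\Phi(1)=\sum_{m\ge0}\mu_m\zeta^m.
\]
We have $|\Phi|\le1$ on $|\zeta|<1/r$. Hence $|\mu_m|\le2r^m$, and
$\sum_m\mu_m=0$. With $c_0=e^{-1/\alpha^2}/10$, the formula
$Q_\pm(m)=(1-r)(r^m\pm c_0\mu_m)$ therefore defines two probability
distributions on the nonnegative integers.

Passing from $m$ to $\mathrm{Bin}(m,\alpha)$ replaces $\zeta$ by
$1-\alpha+\alpha\zeta$ in a generating function. Put $\alpha'=1-r+\alpha r$ and
$r'=\alpha r/\alpha'<1$, so that
$1-r(1-\alpha+\alpha\zeta)=\alpha'(1-r'\zeta)$. For $|\zeta|<1/r'$ we have
$\operatorname{Re}\frac2{1-r'\zeta}\ge1$. Since
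$1/\alpha'\ge1/\alpha-1/(\tau\alpha^2)$, this gives
\[
|\Phi(1-\alpha+\alpha\zeta)|\le e^{-\tau(1/\alpha'-1)}\le e^{1/\alpha^2}n^{-1/2}.
\]
The bound holds in particular at $\zeta=1$. By Cauchy's estimate, the two
mixtures have mass functions
\[
(1-r)\bigl((r')^m/\alpha'\pm c_0\mu'_m\bigr),\qquad
|\mu'_m|\le2e^{1/\alpha^2}n^{-1/2}(r')^m.
\]
Their likelihood ratios against the geometric law $(1-r)(r')^m/\alpha'$ differ
from one by at most $1/(5\sqrt n)$. For $n$ samples, each therefore has
$\chi^2\le e^{1/25}-1$ against that law. The two are within total variation
distance $0.21$ of each other.

Next, $\Phi(0)=e^{-\tau}=n^{-\theta/2}$ and $\Phi(1)\le e^{-\tau^2}$. Moreover
$\Phi>0$ on $[0,1]$, and $\Phi\ge e^{-\tau-4}$ on $[0,1/\tau]$. Under $Q_\pm$,
the two differences in the statement equal
\[
\frac{2c_0}\tau\bigl(\Phi(0)-\Phi(1)\bigr)\qquad\text{and}\qquad
\frac{2c_0}\tau\int_0^1\bigl(\Phi(\zeta)-\Phi(1)\bigr)\,d\zeta,
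\]
and so have the required size.

Finally, let $P_\pm$ be the law of $\min(m,N)$ under $Q_\pm$. We have
$Q_\pm(m>N)\le2e^{-N/\tau}\le2n^{-2}$. The truncation thus changes the two
differences by at most $4n^{-2}$ and the total variation distance by at most
$4/n$. Both changes are negligible for large $n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:recall}]
Apply Lemma~\ref{lem:counts} with $\alpha=p$. Draw $m\sim P_\pm$. Let $Y^*$
consist of one fixed predicted label and a uniformly random $m$-subset of $N$
fixed labels that are not predicted. The recall is $1/(1+m)$. The predicted label
is observed independently of $m$. The other observed labels form a uniformly
random subset whose size has law $\mathrm{Bin}(m,p)$. So $Y$ can be simulated
from this size alone, and the two-point bound applies with
$\Delta=c\,n^{-\theta/2}/\log^2n$.
\end{proof}

\begin{proof}[Proof of the bound for the bundle loss in Theorem~\ref{thm:minimax}]
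Apply Lemma~\ref{lem:counts} with $\alpha=p^K$, and take $N'>N$ bundles. Draw
$m\sim P_\pm$, and let $Y^*$ contain $m$ uniformly chosen bundles completely.
From each other bundle, let it contain all labels but one, with the absent label
chosen uniformly and independently. The risk is $P_\pm(0)$. The incomplete
bundles serve to hide the complete ones that are only partly observed.

The number $i$ of completely observed bundles has law $\mathrm{Bin}(m,\alpha)$,
and their positions are uniform. Let $\nu_0$ be the law of the observed part of
an incomplete bundle. Let $\nu_1$ be that of a complete bundle, conditioned on
not being completely observed. Both are laws on the proper subsets of a $K$-set,
and $\nu_0$ gives positive mass to all of them. Hence
$\Lambda=1+\chi^2(\nu_1\|\nu_0)$ is finite.

Condition on $m$ and on the completely observed bundles. Among the other $N'-i$
bundles, those in a uniformly random subset $I$ of size $m-i$ have law $\nu_1$,
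and the rest have law $\nu_0$. The $\chi^2$-divergence of this mixture from
$\nu_0^{\otimes(N'-i)}$ is
\[
\E\Lambda^{|I\cap I'|}-1\le\Lambda^N\frac{N^2}{N'-N},
\]
where $I'$ is an independent copy of $I$. For fixed $n$, this tends to zero as
$N'\to\infty$.

For large $N'$, an observation is therefore within total variation distance
$1/(8n)$ of one that is simulated from $i$ alone, under either of $P_\pm$. By
Lemma~\ref{lem:counts}, the two laws of the $n$ observations are within distance
$1/8+1/4+1/8=1/2$. The two-point bound applies with
$\Delta=c\,n^{-\theta/2}/\log n$.
\end{proof}

\end{document}
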